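# Exactly sparse prediction bands with kernel sum-of-squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares (SoS) methods learn adaptive conformal prediction bands by solving a convex problem with one coverage constraint per sample. The known representer theorems describe its solution with $n$ kernel centres and an $n\times n$ matrix, or with $n+1$ dual variables. We show that on noisy data the same solution has a far shorter exact description, whose size is governed by the tail of the noise. For Matérn kernels of smoothness $\nu$ in dimension $d$, fixed hyperparameters and heteroscedastic Gaussian noise, only $O((\log n)^{d/(2\nu+d)})$ constraints are active in expectation, and the learned scaling function is a sum of at most that many squares. The exponent is halved for log-normal tails, and the size stays bounded for Student noise. The inputs are arbitrary, and neither the true mean nor the true variance needs to be smooth. Matching lower bounds on the rank of the optimal operator show that no choice of dictionary improves these rates. We also show that constraint generation recovers the exact solution from subproblems with polylogarithmically many constraints.

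## 1 Introduction

A regression model that supports decisions should report how far its predictions can be trusted, and this usually varies with the input. Conformal prediction (CP) turns any estimate of local uncertainty into intervals with finite-sample marginal coverage. The shape of the intervals comes from that estimate, so it pays to learn it well.

Kernel SoS models (Marteau-Ferey et al., 2020) suit this task because they represent non-negative functions while preserving convexity. Liang (2022) and Fan et al. (2023) used them to fit bands that contain all training samples. Allain et al. (2025) gave a general formulation in which the centre and the width are learned jointly. Their main theorem is a representer theorem, which reduces the problem to $n$ centres and an $n\times n$ matrix. They report that the resulting method is practical up to about two thousand samples.

We ask how large an exact representation has to be. Some datasets require size $n$. For noisy data, however, a band that touches many samples is very likely to miss another one, and it is then infeasible. We make this observation quantitative and obtain the optimal order of growth.

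**Outline and contributions.** Section 2 recalls the learning problem and earlier work. Section 3 states the new representer theorem and its consequences, and Section 4 shows that its rates are optimal. All proofs are in Appendix A. Our contributions are the following.

- We prove a non-asymptotic representer theorem for the unmodified problem of Allain et al. (2025). It replaces $n$ by a quantity that depends on the kernels and on the tails of the responses.
- For Matérn kernels and Gaussian noise, this quantity is $(\log n)^{d/(2\nu+d)}$. For bounded kernels without smoothness, with the SoS kernel bounded below, it is $O(\log^2 n)$ in every dimension.
- We prove matching lower bounds for Matérn kernels and four noise distributions, for every fixed choice of hyperparameters.
- We bound the number and the size of the subproblems in an exact constraint generation algorithm.

## 2 Conformal prediction and kernel sum-of-squares

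### 2.1 Conformal prediction

In split CP (Papadopoulos et al., 2002), a pre-training set $(X_i,Y_i)_{i\le n}$ in $\mathcal X\times\mathbb R$ is used to fit a centre $m$ and a scaling function $f\ge0$. A separate calibration set provides a quantile $\widehat q$ of the scores $|Y-m(X)|/\sqrt{f(X)}$. Under exchangeability of the calibration and test samples, the band $m\pm\widehat q\sqrt f$ has the prescribed marginal coverage, however $m$ and $f$ were fitted. We study the fitting step and leave this guarantee untouched.

### 2.2 Kernel sum-of-squares

Let $\mathcal H^m$ and $\mathcal H^f$ be reproducing kernel Hilbert spaces (RKHS) with kernels $k^m$ and $k^f$. Write $\psi(x)=k^m(x,\cdot)$, $\phi(x)=k^f(x,\cdot)$, $\psi_i=\psi(X_i)$ and $\phi_i=\phi(X_i)$. For a self-adjoint operator $A$ on $\mathcal H^f$, let $f_A(x)=\langle\phi(x),A\phi(x)\rangle$. Given $a,b,s,\lambda_1\ge0$ and $\lambda_2>0$, the learning problem is

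$$
\begin{aligned}
\min_{m\in\mathcal H^m,\ A\succeq0}\quad&\frac an\sum_{i=1}^n(Y_i-m(X_i))^2+\frac bn\sum_{i=1}^nf_A(X_i)+\lambda_1\|A\|_\star+\lambda_2\|A\|_F^2\\
\text{s.t.}\quad&f_A(X_i)\ge(Y_i-m(X_i))^2\ \ (i\in[n]),\qquad\|m\|^2\le s,
\end{aligned}\tag{P}
$$

where $\|\cdot\|_\star$ and $\|\cdot\|_F$ are the nuclear and Frobenius norms.

**Theorem 1 (Allain et al., 2025, Theorem 2).** *Problem (P) has a solution with $m^\star=\sum_{i=1}^nc_i\psi_i$ and $A^\star=\sum_{i,j=1}^nB_{ij}\,\phi_i\otimes\phi_j$, where $\mathbf B\succeq0$ is an $n\times n$ matrix.*

The operator $A^\star$ is unique. When several centres are optimal, we take the one of least norm. We write $f^\star=f_{A^\star}$.

**The search for smaller representations.** The representer theorems of Marteau-Ferey et al. (2020), and the later ones for asymmetric bands (Allain et al., 2026, Theorems 3.1 and 3.3), also have size $n$. Low-rank kernel approximations (Rudi and Ciliberto, 2021; Allain et al., 2026) are smaller, but they change the solution. The $O(\sqrt n)$ rank bound for linear semidefinite programs (Pataki, 1998) fails for (P), as Remark 1 shows.

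It is classical that only active constraints carry multipliers, so the difficulty is to count them. Scenario optimization uses this count after solving the problem (Campi and Garatti, 2018). For soft-margin support vector machines on noisy data, it is linear in $n$ (Steinwart, 2003).

The closest ideas come from stochastic geometry and boundary estimation. Arias-Castro et al. (2005) use metric entropy to bound the number of uniform random points on a smooth graph, with polynomial rates. Reiß and Selk (2017) control counts of observations near an estimated boundary through the hazard rate. Carnal (1970) shows that the number of vertices of a random planar convex hull depends on the tail of the distribution. We combine entropy counting with the requirement that no sample lies outside the band, and with an entropy estimate specific to solutions of (P).

## 3 Sparse representation of kernel SoS prediction bands

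Throughout this section the inputs are fixed. For random inputs, all statements hold conditionally on them.

### 3.1 A representer theorem on the contact set

**Assumption 1 (kernels).** For some $\kappa\ge1$ and all $x,x'$, we have $k^m(x,x)\le1$ and $\kappa^{-1/2}\le k^f(x,x')\le1$. For some $K_0\ge1$, $\gamma>0$ and all $\epsilon>0$, each of the sets

$$
\{(m(X_i))_{i\le n}:\|m\|\le1\},\qquad\{(f_A(X_i))_{i\le n}:A\text{ self-adjoint},\ \|A\|_F\le1\}
$$

is covered by at most $\exp(K_0\epsilon^{-2\gamma})$ sup-norm balls of radius $\epsilon$.

The upper bounds on the kernels are a normalization. Appendix A.4 verifies two cases.

- **Matérn case.** The set $\mathcal X\subset\mathbb R^d$ is bounded, $k^f$ is a Matérn kernel of smoothness $\nu$, and $k^m$ is a Matérn kernel of smoothness at least $\nu$. Then $\gamma=d/(2\nu+d)$, and $\kappa,K_0$ do not depend on $n$ or on the inputs.
- **General case.** The pointwise bounds alone imply the covering condition with $\gamma=1$ and $K_0=C\log(2n)$, for an absolute constant $C$.

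**Assumption 2 (tails).** The $Y_i$ are independent. For some $\eta>0$, $\omega\in(0,1]$ and $\delta\ge0$, for every $i$, both signs and all $y\in\mathbb R$,

$$
\mathbb P(\pm Y_i\ge y-\eta-\omega|y|)\le2\,\mathbb P(\pm Y_i>y)+\delta.\tag{1}
$$

In words, lowering a threshold slightly at most doubles the probability of exceeding it, up to $\delta$. No moments are required.

Define the *contact set*

$$
S=\{i\in[n]:f^\star(X_i)=(Y_i-m^\star(X_i))^2\}.
$$

Let $\Sigma_n=\frac1n\sum_i\phi_i\otimes\phi_i$ and $\Sigma_n^m=\frac1n\sum_i\psi_i\otimes\psi_i$. With $\mathbf K$ the kernel matrix of $k^f$ and $\mathbf k_x=(k^f(X_i,x))_i$, set

$$
k_\vartheta(x,x')=k^f(x,x')-b\,\mathbf k_x^\top(b\mathbf K+n\vartheta\mathbf I)^{-1}\mathbf k_{x'},\qquad\vartheta>0.
$$

These are Gaussian process posterior covariances, built from the inputs alone. They equal $k^f$ when $b=0$. Finally, put

$$
\beta=\frac{a+b+\lambda_1}{2\lambda_2},\qquad\Lambda=\frac1\omega+\frac{s+\beta}{\eta^2},\qquad N_t=C\,(K_0\Lambda^\gamma+n\delta+t),
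$$

where $C$ is a sufficiently large constant depending only on $\kappa$ and $\gamma$.

**Theorem 2 (Sparse representer theorem).** *Suppose that Assumption 1 holds.*

*(i) For every dataset, the multipliers of the coverage constraints vanish outside $S$, the rank $r$ of $A^\star$ is at most $|S|$, and*

$$
A^\star=\sum_{l=1}^ru_l\otimes u_l,\qquad f^\star=\sum_{l=1}^ru_l^2,\qquad u_l=\sum_{i\in S}c_{li}\,k_{\vartheta_l}(X_i,\cdot)
$$

*for some $\vartheta_l>0$ and $c_{li}\in\mathbb R$. If $a=0$ or $s=0$, then $m^\star=\sum_{i\in S}c_i\psi_i$. Otherwise $m^\star$ is a kernel ridge fit with $|S|$ corrections,*

$$
m^\star=(\theta I+a\Sigma_n^m)^{-1}\Big(\frac an\sum_{i=1}^nY_i\psi_i+\sum_{i\in S}c_i\psi_i\Big),
$$

*where $\theta\ge0$ and the inverse is taken on the span of the $\psi_i$.*

*(ii) If Assumption 2 also holds, then for every $t>0$, with probability at least $1-e^{-t}$,*

$$
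|S|\le N_t\qquad\text{and}\qquad\sum_{i=1}^n\pi_i\le N_t.
$$

*Here $\pi_i$ is the probability, given the data, that an independent copy of $Y_i$ falls outside $[m^\star(X_i)\pm\sqrt{f^\star(X_i)}]$.*

Part (i) follows from the optimality conditions behind the dual formulation of Allain et al. (2025). The new content is part (ii). When $a=b=0$, the result is Theorem 1 with $[n]$ replaced by a set of size at most $N_t$. For all $a$ and $b$, at most $N_t+1$ of the $n+1$ dual variables are non-zero.

**Remark 1.** Some assumption on the responses is necessary. Take $a=b=s=\lambda_1=0$, $\mathbf K$ invertible and $Y_i^2=f_{\Sigma_n}(X_i)$. Every feasible $A$ satisfies $\langle A,\Sigma_n\rangle\ge\|\Sigma_n\|_F^2$. Hence $A^\star=\Sigma_n$, which has rank $n$.

**Remark 2.** The change of kernel is necessary when $b>0$. If $\mathbf K$ is invertible, every index *outside* $S$ appears in the expansion of $A^\star$ in Theorem 1 (Appendix A.1).

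### 3.2 The tail of the noise determines the size

Consider the model

$$
Y_i=Z_i+\sigma_i\varepsilon_i,\qquad|Z_i|\le B,\quad\sigma_i\ge\sigma_0>0.\tag{2}
$$

The triples $(Z_i,\sigma_i,\varepsilon_i)$ are independent, and $\varepsilon_i$ is independent of $(Z_i,\sigma_i)$. This includes any bounded regression function and any noise level bounded below. Let the common law of the $\varepsilon_i$ and the rate $r_n$ be given by one row of the following table.

| Law of $\varepsilon_i$ | $r_n$ |
|---|---|
| Gaussian | $(\log n)^{d/(2\nu+d)}$ |
| Laplace | $(\log n)^{d/(2\nu+d)}$ |
| $\sinh$ of a standard Gaussian (log-normal tails) | $(\log n)^{d/(4\nu+2d)}$ |
| Student, any degrees of freedom | $1$ |

**Corollary 1.** *In the Matérn case, under (2) and for fixed hyperparameters, there is a constant $C$, independent of $n\ge3$ and of the inputs, such that Theorem 2 holds with $N_t\le C(r_n+t)$. In particular,*

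$$
\mathbb E\operatorname{rank}A^\star\le\mathbb E|S|=O(r_n).
$$

*In the general case, $\mathbb E|S|=O(\log^2n)$ for all four laws.*

The first test case of Allain et al. (2025) has $d=1$, $\nu=5/2$ and Gaussian noise, so that $r_n=(\log n)^{1/6}$.

**Remark 3.** The $Z_i$ may be arbitrary bounded data. Sparsity can therefore be enforced by adding Laplace noise of scale $\sigma_0\le1$ to the pre-training responses. Appendix A.4 then gives $\mathbb E|S|=O((\log n+\sigma_0^{-2})^\gamma)$ in the Matérn case. The calibration set is not perturbed, so marginal coverage is preserved.

### 3.3 Computing the solution

For $W\subset[n]$, let $(\mathrm P_W)$ be (P) with the same objective and norm constraint, but with coverage constraints only for $i\in W$. Its dual has $|W|+1$ variables. We again select the centre of least norm.

Partition the inputs into $J$ cells, on each of which $\phi$ and $\psi$ have diameter at most $1/(40\kappa^{3/2}\Lambda)$. Then proceed as follows.

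1. Put in $W$ the indices of the largest and the smallest response of each cell.
2. Solve $(\mathrm P_W)$. Stop if its solution satisfies all $n$ constraints.
3. Add all violated constraints to $W$ and return to step 2.

**Proposition 1.** *The algorithm returns $(m^\star,A^\star)$ after at most $|S|+1$ solves. Under Assumptions 1 and 2, with probability at least $1-e^{-t}$, there are at most $N_t+1$ solves, and $|W|\le2J+N_t^2$ throughout.*

The bound on the number of solves is the argument of Clarkson (1995). The bound on $|W|$ uses a uniform version of Theorem 2.

Matérn feature maps are Hölder continuous, and Lipschitz when $\nu>1$. Thus $J$ can be taken polynomial in $\Lambda$, with $J=O(\Lambda^d)$ when $\nu>1$. In the Matérn case of Corollary 1, with probability at least $1-1/n$, every subproblem has polylogarithmically many dual variables. If $a=b=0$, the subproblems involve only the samples in $W$, and all remaining work takes $n\operatorname{polylog}(n)$ operations and kernel evaluations.

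## 4 Optimality

The rates of Corollary 1 are attained by a fixed distribution, whatever the hyperparameters.

**Theorem 3 (Lower bound).** *In the Matérn case, let the $X_i$ be i.i.d. uniform on $\mathcal X=[0,1]^d$, and let*

$$
Y_i=\sigma(X_i)\varepsilon_i,\qquad\sigma^2(x)=\int_{\mathcal X}k^f(x,x')^2\,dx',
$$

*where the $\varepsilon_i$ are i.i.d., independent of the inputs, and follow one of the four laws above. For all fixed $a,b,s,\lambda_1\ge0$ and $\lambda_2>0$, there is $c>0$ such that*

$$
\mathbb P\big(|S|\ge\operatorname{rank}A^\star\ge c\,r_n\big)\longrightarrow1.
$$

*Consequently, $\mathbb E|S|$ and $\mathbb E\operatorname{rank}A^\star$ are both of exact order $r_n$.*

An expansion $A^\star=\sum_{i,j\le p}B_{ij}\,e_i\otimes e_j$ requires $p\ge\operatorname{rank}A^\star$. The bound therefore applies to every dictionary $(e_i)$ in $\mathcal H^f$, even one chosen after seeing the data.

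## 5 Limitations

- When $a>0$ or $b>0$, the ridge fit or the kernels $k_\vartheta$ still involve all $n$ inputs. We reduce the number of unknowns and of squares, but claim near-linear total cost only for $a=b=0$.
- Corollary 1 concerns fixed hyperparameters. The proof of Theorem 2 is uniform over $s\le\bar s$, with $\bar s$ in $\Lambda$, and a union bound handles a finite grid of lengthscales. If a data-driven $s$ grows with $n$, so does the bound.
- The rates require unbounded noise of non-vanishing scale. For bounded responses with bounded densities, taking $\eta=\omega$ and $\delta=O(\eta)$ gives only $O(n^{2\gamma/(1+2\gamma)})$ in the Matérn case. We do not claim that this is sharp.
- The constants are not optimized and deteriorate for short lengthscales. We report no experiments.

## 6 Conclusion

On noisy data, the kernel SoS prediction band rests on very few samples. For Matérn kernels and Gaussian noise, the size of its exact representation drops from $n$ to $(\log n)^{d/(2\nu+d)}$, and this order is optimal. Heavier tails make the representation smaller still. A natural next step is to treat the penalized asymmetric bands of Allain et al. (2026).

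## Appendix A: Proofs

### A.1 Optimality conditions and proof of Theorem 2(i)

If $s=0$, then $m=0$, and we delete this variable and its constraint. Let $R=\max_i|Y_i|$ and $V=\operatorname{span}(\phi_1,\dots,\phi_n)$. Fix $W\subset[n]$.

Projecting $m$ on the span of the $\psi_i$ and compressing $A$ to $V$ preserves all values at the inputs and increases no norm. Thus $(\mathrm P_W)$ reduces to a finite-dimensional convex problem with compact sublevel sets. The point $(0,\kappa(R^2+1)\phi_1\otimes\phi_1)$ satisfies the scalar constraints strictly. Hence a solution exists, and so do multipliers $\Gamma_i\ge0$ for coverage and $\theta\ge0$ for the norm constraint.

Strict convexity in $A$ makes the optimal operator $A_W$ unique. The optimal centres form a closed convex set, with a unique element $m_W$ of least norm. Set $\Gamma_i=0$ outside $W$, and define on $V$

$$
g_i=\frac{\Gamma_i}{2\lambda_2},\qquad\mu=\sum_ig_i,\qquad G=\sum_ig_i\,\phi_i\otimes\phi_i,\qquad D=\frac{b\Sigma_n+\lambda_1I}{2\lambda_2}.
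$$

The part of the Lagrangian that depends on $A$ is $\lambda_2(\|A\|_F^2-2\langle A,G-D\rangle)$. As in Marteau-Ferey et al. (2020) and Allain et al. (2025), minimizing over $A\succeq0$ gives

$$
A_W=[G-D]_+,\tag{3}
$$

where $[\cdot]_+$ is the positive part. Since $0\preceq D\preceq\beta I$ and $A_W\succeq G-D$, we have for every $i\in[n]$

$$
\mu/\kappa-\beta\le f_{A_W}(X_i)\le\|A_W\|_{\mathrm{op}}\le\mu.\tag{4}
$$

Comparison with the feasible point $(0,\kappa R^2\phi_1\otimes\phi_1)$ gives $\|A_W\|_F^2\le2\beta\kappa R^2+\kappa^2R^4\le(\kappa R^2+\beta)^2$. By (4),

$$
\mu\le\kappa(\|A_W\|_F+\beta)\le\kappa(\kappa R^2+2\beta).\tag{5}
$$

Now take $W=[n]$. Complementary slackness gives $\Gamma_i=0$ outside $S$. Since $G-D\preceq G$, equation (3) gives $\operatorname{rank}A^\star\le\operatorname{rank}G\le|S|$. If $A^\star u=\alpha u$ with $\alpha>0$, then $(G-D)u=\alpha u$. With $\vartheta=\lambda_1+2\lambda_2\alpha$, this reads

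$$
(\vartheta I+b\Sigma_n)u=\sum_{i\in S}\Gamma_i\,u(X_i)\,\phi_i.\tag{6}
$$

The Woodbury identity gives $\vartheta(\vartheta I+b\Sigma_n)^{-1}\phi_i=k_\vartheta(X_i,\cdot)$. The spectral decomposition of $A^\star$ therefore has the stated form.

If $a=0$, then $m^\star$ is the point of least norm in the polyhedron $\{m:|Y_i-m(X_i)|\le\sqrt{f^\star(X_i)},\ i\in[n]\}$. It is thus a combination of the active normals $\psi_i$, $i\in S$. If $a,s>0$, stationarity in $m$ gives

$$
\theta m^\star=\sum_i(a/n+\Gamma_i)(Y_i-m^\star(X_i))\,\psi_i,
$$

which rearranges to the stated formula. ∎

For Remark 2, let $i\notin S$. Then $f^\star(X_i)>0$, so some eigenvector $u$ as above has $u(X_i)\ne0$. By (6), its coefficient on $\phi_i$ is $-b\,u(X_i)/(n\vartheta)\ne0$.

### A.2 Entropy of the possible solutions

For $M>0$, let

$$
\mathcal A(M)=\Big\{\Big[\sum_ig_i\,\phi_i\otimes\phi_i-D\Big]_+:\ g\ge0,\ \sum_ig_i\le M\Big\}.
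$$

This set does not depend on the responses. We identify functions with their values at the inputs and measure diameters in the sup norm. In A.2 and A.3, constants $C$ depend only on $\kappa$ and $\gamma$.

A Frobenius ball has entropy exponent $2\gamma$. The next lemma halves this exponent, which is needed to reach the optimal rate. It is a nonlinear variant of the iteration used by Tomczak-Jaegermann (1987) for the duality of entropy numbers.

**Lemma 1.** *For every $\epsilon>0$, the set $\{f_A:A\in\mathcal A(M)\}$ is a union of at most $\exp(CK_0(M/\epsilon)^\gamma)$ sets of diameter at most $\epsilon$.*

*Proof.* The map $[\cdot]_+$ is the Frobenius projection on a closed convex set, so it is firmly nonexpansive. For $A,A'\in\mathcal A(M)$ with weights $g,g'$, this gives

$$
\|A-A'\|_F^2\le\sum_i(g_i-g_i')\big(f_A(X_i)-f_{A'}(X_i)\big)\le2M\|f_A-f_{A'}\|_\infty.
$$

The whole set has diameter at most $M$, because $0\le f_A\le M$. By the display, a part of diameter at most $\epsilon_l=2^{-l}M$ comes from operators in a Frobenius ball of radius $\sqrt{2M\epsilon_l}$. Assumption 1 covers this part by $\exp(K_0(32\cdot2^l)^\gamma)$ balls of radius $\epsilon_l/4$, which splits it into parts of diameter at most $\epsilon_{l+1}$. Repeat for all $l\ge0$ with $2^l<M/\epsilon$, and sum the geometric series of exponents. ∎

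We next separate the possible magnitudes of $R$. For $j\ge0$, put

$$
\rho_j=5\cdot2^j\sqrt{\kappa(s+\beta+\eta^2)},\qquad M_j=2\kappa^2\rho_j^2.
$$

Let $E_0=\{R\le\rho_0\}$ and $\tau_0=\eta$. For $j\ge1$, let

$$
E_j=\{\rho_{j-1}<R\le\rho_j\},\qquad\tau_j=\eta+\frac{\omega\rho_j}{10\sqrt\kappa}.
$$

Let $\mathcal U_j\subset\mathbb R^n$ be the set of vectors $m+\sqrt{f_A}$ with $\|m\|^2\le s$ and $A\in\mathcal A(M_j)$. For $j\ge1$ we also require $\min_if_A(X_i)\ge\rho_j^2/(25\kappa)$. These sets are deterministic.

**Lemma 2.** *Suppose that $E_j$ holds and that $W$ contains an index with $|Y_i|=R$. Then $A_W\in\mathcal A(M_j)$, and both vectors $\pm m_W+\sqrt{f_{A_W}}$ belong to $\mathcal U_j$.*

*Proof.* Inequality (5) gives $\mu\le M_j$. If $j\ge1$, then $s+\beta\le\rho_j^2/(100\kappa)$. The constraint at the given index and (4) yield $\mu\ge(R-\sqrt s)^2\ge0.16\rho_j^2$. Using (4) again, $f_{A_W}(X_i)\ge0.15\rho_j^2/\kappa$ for every $i$. ∎

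**Lemma 3.** *There are $H\le CK_0\Lambda^\gamma$ and deterministic sets $\mathcal Y_j\subset\mathbb R^n$, each of size at most $e^H$, with the following properties. Every $u\in\mathcal U_j$ has some $y\in\mathcal Y_j$ with*

$$
y_i-\tau_j\le u_i\le y_i-\tau_j/2\qquad(i\in[n]).\tag{7}
$$

*Moreover, $\tau_j\le\eta+\omega|y_i|$ for all $y\in\mathcal Y_j$ and all $i$.*

*Proof.* By Assumption 1, the centres split into $\exp(K_0(64s/\eta^2)^\gamma)$ sets of diameter at most $\eta/4\le\tau_j/4$. We split the functions $\sqrt{f_A}$ into sets of diameter at most $\tau_j/4$ with Lemma 1.

- For $j=0$, take $\epsilon=\eta^2/16$ and use $|\sqrt f-\sqrt{f'}|\le|f-f'|^{1/2}$. Here $M_0/\epsilon\le800\kappa^3\Lambda$.
- For $j\ge1$, take $\epsilon=\omega\rho_j^2/(100\kappa)$ and use $|\sqrt f-\sqrt{f'}|\le5\sqrt\kappa\,|f-f'|/(2\rho_j)$. Here $M_j/\epsilon\le200\kappa^3\Lambda$.

Thus $\mathcal U_j$ is a union of at most $e^H$ non-empty sets of diameter at most $\tau_j/2$. For each of them, let $y$ be its coordinatewise supremum plus $\tau_j/2$. This gives (7). The last claim is immediate for $j=0$. For $j\ge1$, it follows from $y_i\ge\rho_j/(5\sqrt\kappa)-\sqrt s\ge\rho_j/(10\sqrt\kappa)$. ∎

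### A.3 Counting contacts and proof of Theorem 2(ii)

Let $Y_i'$ be an independent copy of $Y_i$, and let $\mathbb P'$ denote probability over these copies only.

**Lemma 4.** *With probability at least $1-e^{-t}$, the following holds for the index $j$ such that $E_j$ occurs, and for each sign. If $u\in\mathcal U_j$ satisfies $\pm Y_i\le u_i+\tau_j/2$ for all $i$, then*

$$
\#\{i:\pm Y_i\ge u_i\}\le N_t/2,\qquad\sum_i\mathbb P'(\pm Y_i'>u_i)\le N_t/2.
$$

*Proof.* We treat the plus sign. The other case follows by replacing $Y$ with $-Y$.

*One threshold.* Fix $j$ and $y\in\mathcal Y_j$. Put

$$
p_i=\mathbb P(Y_i>y_i),\qquad I_i=\mathbf 1\{Y_i\ge y_i-\tau_j\},\qquad U_i=\mathbf 1\{Y_i\le y_i\}\,(3/2)^{I_i}e^{p_i/2}.
$$

By (1) and Lemma 3, $\mathbb P(y_i-\tau_j\le Y_i\le y_i)\le p_i+\delta$. Therefore

$$
\mathbb EU_i\le\Big(1-p_i+\frac{p_i+\delta}2\Big)e^{p_i/2}\le e^{\delta/2}.
$$

Let $V_i=\sqrt{U_i}\,\mathbf 1\{|Y_i|\le\rho_j\}$. Then $V_i\le1.6$, and the Cauchy–Schwarz inequality gives

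$$
\mathbb EV_i\le\exp\big(\delta/4-\mathbb P(|Y_i|>\rho_j)/2\big).
$$

With $T_j=\sum_i\mathbb P(|Y_i|>\rho_j)$, independence yields $\mathbb E\prod_iV_i\le e^{n\delta/4-T_j/2}$.

*Summing over magnitudes.* For $j\ge1$, the event $E_j$ requires some $|Y_i|$ to lie in $(\rho_{j-1},\rho_j]$. A union bound over this index gives

$$
\mathbb E\Big[\mathbf 1_{E_j}\prod_iV_i\Big]\le1.6\,(T_{j-1}-T_j)\,e^{n\delta/4-(T_j-1)/2}.
$$

Combining the two estimates, for every $j\ge0$ this expectation is at most $w_je^{n\delta/4}$, where $w_0=1$ and

$$
w_j=3\min(1,T_{j-1}-T_j)\,e^{-T_j/2}\le3\sqrt e\int_{T_j}^{T_{j-1}}e^{-z/2}\,dz\qquad(j\ge1).
$$

In particular, $\sum_jw_j\le1+6\sqrt e\le11$.

*Union bound.* On $E_j\cap\{Y_i\le y_i\text{ for all }i\}$, we have $\prod_iV_i\ge\exp(\frac15\sum_i(I_i+p_i))$, because $\frac12\log\frac32>\frac15$. Put $x=5(H+n\delta/4+t+\log22)$. By Markov's inequality, the probability that this event and $\sum_i(I_i+p_i)\ge x$ both occur, for some $j$ and some $y\in\mathcal Y_j$, is at most

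$$
11\exp(H+n\delta/4-x/5)=e^{-t}/2.
$$

Outside this exceptional event, take $u$ as in the statement and $y$ as in (7). Then $Y_i\le y_i$ for all $i$, so $\sum_i(I_i+p_i)<x$. Since $u_i\ge y_i-\tau_j$, we obtain

$$
\#\{i:Y_i\ge u_i\}\le\sum_iI_i\le x,\qquad\sum_i\mathbb P'(Y_i'>u_i)\le\sum_i(2p_i+\delta)\le2x+n\delta.
$$

Both bounds are at most $N_t/2$ when the constant in $N_t$ is large enough. ∎

To prove Theorem 2(ii), apply Lemmas 2 and 4 to $u^\pm=\pm m^\star+\sqrt{f^\star}$. Feasibility means that $\pm Y_i\le u_i^\pm$ for all $i$, and each index of $S$ gives equality for at least one sign. Also, $\pi_i=\mathbb P'(Y_i'>u_i^+)+\mathbb P'(-Y_i'>u_i^-)$. Adding the bounds for the two signs completes the proof. ∎

### A.4 Verification of the assumptions and proof of Corollary 1

**Matérn case.** Put $\bar\nu=\nu+d/2$. The kernel $k^f$ is positive and continuous, hence bounded below on a bounded set. Its spectral density is comparable to $(1+|\xi|^2)^{-\bar\nu}$, and its RKHS is the restriction of the Sobolev space $H^{\bar\nu}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10).

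If $\|A\|_F\le1$, then $f_A$ lies in the unit ball of the RKHS of $(k^f)^2$. The spectral density of this kernel is the convolution of the previous one with itself. It is $O((1+|\xi|^2)^{-\bar\nu})$, since one of the two arguments has norm at least $|\xi|/2$ and the other factor is integrable.

Both sets in Assumption 1 thus come from bounded subsets of $H^{\bar\nu}(\mathbb R^d)$. On a cube, and for $\bar\nu>d/2$, such a subset has sup-norm covering numbers $\exp(O(\epsilon^{-d/\bar\nu}))$ (Birman and Solomjak, 1967). This gives $2\gamma=d/\bar\nu$.

**General case.** We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For any norm $\|\cdot\|_\circ$ on a Euclidean space with standard Gaussian vector $\mathbf g$, it states that the Euclidean unit ball is covered by $\exp(C(\mathbb E\|\mathbf g\|_\circ/\epsilon)^2)$ balls of radius $\epsilon$ for that norm. Apply it to $\max_i|\langle\cdot,e_i\rangle|$ on the span of the $e_i$, with $e_i=\psi_i$ or $e_i=\phi_i\otimes\phi_i$. Since $\|e_i\|\le1$, the expectation is at most $\sqrt{2\log(2n)}$.

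**Noise.** Below, $\lesssim$ and $\asymp$ hide constants independent of $n$. The four laws are symmetric, so one sign suffices. Let $h$ be the hazard rate of $\varepsilon$, that is, its density divided by $\mathbb P(\varepsilon>\cdot)$. Define $z_n$ by $\mathbb P(\varepsilon>z_n)=1/n$. We claim that $\varepsilon$ satisfies (1) with parameters $\eta_0\le1$, $\omega_0\le1/2$ and $\delta=1/n$ whenever

$$
h(z)(\eta_0+\omega_0|z|)\le1/3\qquad\text{for all }z\le2z_n+2.\tag{8}
$$

Consider the interval $I=[y-\eta_0-\omega_0|y|,\,y]$. If $y\ge2z_n+2$, its left endpoint is at least $z_n$, and (1) holds. Otherwise, every $z\in I$ satisfies $|y|\le2|z|+2\eta_0$, and so $|I|\le2(\eta_0+\omega_0|z|)$. Then (8) gives $\int_Ih\le2/3<\log2$, which proves (1).

For each of the four laws, $(1+|z|)h(z)$ is bounded on $z\le1$. The standard tail estimates in the next table then give (8), with $c>0$ small enough.

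| Law | $h(z)$ for $z\ge1$ | Quantile | $\eta_0$ | $\omega_0$ |
|---|---|---|---|---|
| Gaussian | $\asymp z$ | $z_n\lesssim\sqrt{\log n}$ | $c/\sqrt{\log n}$ | $c/\log n$ |
| Laplace | $\asymp1$ | $z_n\lesssim\log n$ | $c$ | $c/\log n$ |
| $\sinh$ of Gaussian | $\asymp(1+\log z)/z$ | $\log(1+z_n)\lesssim\sqrt{\log n}$ | $c$ | $c/\sqrt{\log n}$ |
| Student | $\asymp1/z$ | not needed | $c$ | $c$ |

Under (2), take $\eta=\sigma_0\eta_0/2$ and $\omega=\min(\omega_0,\eta/B)$, assuming without loss of generality that $B>0$. Then

$$
\eta+\omega|y|\le\sigma_i\eta_0+\omega_0|y-Z_i|.
$$

So (1) holds for $Y_i$ conditionally on $(Z_i,\sigma_i)$, and hence unconditionally. We have $n\delta=1$ and $\Lambda\lesssim\omega_0^{-1}+\eta^{-2}$. Substituting in Theorem 2 and integrating over $t$ proves Corollary 1 and Remark 3. ∎

### A.5 Proof of Proposition 1

Order pairs $(m,A)$ first by objective value and then by $\|m\|$. The pair $(m_W,A_W)$ is the unique minimum among the feasible points of $(\mathrm P_W)$. If it is feasible for (P), it therefore equals $(m^\star,A^\star)$.

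We also have $(m_S,A_S)=(m^\star,A^\star)$. Otherwise $(m_S,A_S)$ would be strictly smaller in this order. A short step from $(m^\star,A^\star)$ towards it would be strictly smaller too, by convexity. This step would remain feasible for (P), because the constraints outside $S$ are strict, which is a contradiction.

If an iterate satisfies all constraints in $S$, it is feasible for $(\mathrm P_S)$ and no larger than $(m^\star,A^\star)$, so the two are equal. Every non-final round thus adds a new element of $S$ to $W$, and there are at most $|S|+1$ solves.

Now work on the event of Lemma 4, and let $E_j$ occur. The initial $W$ contains an index with $|Y_i|=R$, so Lemma 2 applies to every iterate. We have

$$
\sqrt{f_{A_W}(x)}=\|A_W^{1/2}\phi(x)\|,\qquad\sqrt s+\sqrt{M_j}\le2\kappa\rho_j,\qquad\rho_j\le10\sqrt\kappa\,\Lambda\tau_j.
$$

Hence $u^\pm=\pm m_W+\sqrt{f_{A_W}}$ varies by at most $\tau_j/2$ on each cell. The extreme responses of each cell are covered, so $\pm Y_i\le u_i^\pm+\tau_j/2$ for all $i$. By Lemma 4, each round adds at most $N_t$ constraints. On the same event, $|S|\le N_t$. ∎

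### A.6 Proof of Theorem 3

Since $1/\kappa\le\sigma^2\le1$, Corollary 1 provides the upper bounds. For Student noise, $R>\sqrt s$ with probability tending to one, and then $A^\star\ne0$. We now treat the other three laws. All random estimates below hold with probability tending to one.

**Preliminaries.** Let $\bar F(z)=\mathbb P(|\varepsilon|>z)$, which is convex on $[0,\infty)$. Define

$$
\bar F(q)=r_n/n,\qquad h_q=-\bar F'(q)/\bar F(q),\qquad\zeta=(qh_q)^{-1/2},\qquad\xi_i=(|\varepsilon_i|-q)_+.
$$

Then

$$
\zeta\asymp r_n^{-1/(2\gamma)}\to0,\qquad q\zeta\gtrsim1,\qquad\mathbb E\xi_i^l\lesssim\frac{r_n}n\,h_q^{-l}\quad(l=2,4).\tag{9}
$$

Indeed, $q\asymp h_q\asymp\sqrt{\log n}$ for Gaussian noise, while $q\asymp\log n$ and $h_q\asymp1$ for Laplace noise. In both cases the hazard rate is non-decreasing. The excess over $q$, given that it is positive, is thus dominated by an exponential variable of rate $h_q$.

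In the third case, $q=\sinh q_0$ with $q_0\asymp\sqrt{\log n}$, and $h_q\asymp q_0/q$. The Gaussian excess over $q_0$ is dominated by an exponential variable of rate $q_0$. The moment bounds follow from $\sinh(q_0+z)-\sinh q_0\le ze^z\cosh q_0$.

We also need a bound for bump functions. Fix $\chi\in C_c^\infty(\mathbb R^d)$ and an integer $\ell\ge1$. Put $L=\ell^d$ and $\chi_z(x)=\chi(\ell x-z)$ for $z\in\{0,\dots,\ell-1\}^d$. Then

$$
\Big\|\sum_zc_z\chi_z\Big\|_{L^2}^2\lesssim L^{-1}\sum_zc_z^2,\qquad\Big\|\sum_zc_z\chi_z\Big\|_{\mathcal H^f}^2\lesssim L^{1/\gamma-1}\sum_zc_z^2.\tag{10}
$$

For an integer $p\ge0$, bounded overlap of the supports bounds the squared $H^p$ norm by $C\ell^{2p-d}\sum_zc_z^2$. Interpolation gives the same bound for $p=\bar\nu$, and $\ell^{2\bar\nu}=L^{1/\gamma}$.

Finally, let $\Sigma=\int\phi(x)\otimes\phi(x)\,dx$ and $v=\int\phi(x)\,dx$. Then $f_\Sigma=\sigma^2$, $\|v\|\le1$ and $\kappa^{-1/2}\le v(x)\le1$. Jensen's inequality gives $v\otimes v\preceq\Sigma$.

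**Step 1: a feasible point close to $q^2\Sigma$.** By (9) and Chebyshev's inequality, $\sum_i\xi_i^2\lesssim r_n/h_q^2$. Choose $\chi\ge0$ equal to one on $[0,1]^d$, and $L\asymp r_n$. Partition the cube into the corresponding $L$ grid cells. Let $c_z$ be the largest $\xi_i$ in cell $z$, or zero if the cell is empty, and put $w=\sqrt\kappa\sum_zc_z\chi_z$. By (10) and $1/h_q=q\zeta^2$,

$$
w(X_i)\ge\sqrt\kappa\,\xi_i,\qquad\|w\|_{\mathcal H^f}\lesssim q\zeta,\qquad\|w\|_{L^2}\lesssim q\zeta^2.
$$

Define

$$
A'=q^2(\Sigma-v\otimes v)+(qv+w)\otimes(qv+w)\succeq0.
$$

At each input, since $\sigma\le1$,

$$
f_{A'}=q^2\sigma^2+2qvw+w^2\ge\sigma^2(q+\xi_i)^2\ge Y_i^2.
$$

So $(0,A')$ is feasible. Moreover,

$$
\|A'-q^2\Sigma\|_F\lesssim q^2\zeta,\qquad\langle\Sigma,A'-q^2\Sigma\rangle=\int(2qvw+w^2)\lesssim q^2\zeta^2.
$$

The first three terms of the objective at $(0,A')$ total at most $(a+b+\lambda_1)\operatorname{tr}A'\lesssim q^2\lesssim q^4\zeta^2$. Optimality of $A^\star$ therefore gives

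$$
\|A^\star\|_F^2\le q^4\|\Sigma\|_F^2+Cq^4\zeta^2.\tag{11}
$$

**Step 2: the solution is close to $q^2\Sigma$.** Put $q_i=\sqrt{f^\star(X_i)}/\sigma(X_i)$. The noise is symmetric and unimodal, so the centred interval is the most probable among intervals of a given length. Hence $\bar F(q_i)\le\pi_i$. Corollary 1 with $t=r_n$ gives $\sum_i\bar F(q_i)\lesssim r_n$.

Convexity gives $\bar F(q_i)\ge(r_n/n)\,h_q\,(q-q_i)_+$. It follows that $\frac1n\sum_i(q-q_i)_+\lesssim q\zeta^2$. With $\Delta=A^\star-q^2\Sigma$,

$$
-\langle\Sigma_n,\Delta\rangle=\frac1n\sum_i\sigma^2(X_i)(q^2-q_i^2)\le\frac{2q}n\sum_i(q-q_i)_+\lesssim q^2\zeta^2.
$$

Also $\|\Sigma_n-\Sigma\|_F\le\zeta$, because $\mathbb E\|\Sigma_n-\Sigma\|_F^2\le1/n$ and $n\zeta^2\to\infty$. Together with (11), these bounds give

$$
\|\Delta\|_F^2=\|A^\star\|_F^2-q^4\|\Sigma\|_F^2-2q^2\langle\Sigma,\Delta\rangle\lesssim q^4\zeta^2+q^2\zeta\|\Delta\|_F.
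$$

Thus $\|\Delta\|_F\lesssim q^2\zeta$.

**Step 3: removing the positive part.** Let $\lambda=\lambda_1/(2\lambda_2)$ and $Q=G-\frac b{2\lambda_2}\Sigma_n$, so that $A^\star=[Q-\lambda I]_+$. By (5) and (11), $\operatorname{tr}G\le\mu\lesssim q^2$. We have

$$
\|Q-G\|_F\le\beta,\qquad\|A^\star-[G-\lambda I]_+\|_F\le\beta,\qquad\|G-[G-\lambda I]_+\|_F^2\le\lambda\operatorname{tr}G.
$$

The second bound is nonexpansiveness of $[\cdot]_+$. The third follows from $\min(\alpha,\lambda)^2\le\lambda\alpha$ for each eigenvalue $\alpha$ of $G$. Consequently,

$$
\|Q-q^2\Sigma\|_F\lesssim q^2\zeta+q\lesssim q^2\zeta.\tag{12}
$$

**Step 4: counting eigenvalues.** Now choose $\chi$ supported in $(0,1)^d$ with $\int\chi^2=1$. Take $\ell=\lfloor(c_0r_n)^{1/d}\rfloor$ for a small constant $c_0>0$. The hidden constants below do not depend on $c_0$. The operator $Q$ is a linear combination of the $\phi_i\otimes\phi_i$, so $\langle u,Qu'\rangle$ is a linear function of the pointwise product $uu'$.

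Call $z$ *good* if $\langle\chi_z,Q\chi_z\rangle\ge q^2/(2L)$. Let $L'$ be the number of remaining indices, and let $u$ be the sum of $\chi_z^2$ over them. The constant function $\mathbf 1$ belongs to $\mathcal H^f$, and

$$
\langle u,\Sigma\mathbf 1\rangle=\frac{L'}L,\qquad\langle u,Q\mathbf 1\rangle\le\frac{q^2L'}{2L}.
$$

By (12), and by (10) applied to $\chi^2$,

$$
\frac{q^2L'}{2L}\le\langle u,(q^2\Sigma-Q)\mathbf 1\rangle\lesssim L^{1/(2\gamma)}q^2\zeta\lesssim c_0^{1/(2\gamma)}q^2.
$$

For small $c_0$, at least $L/2$ indices are therefore good.

Let $u'=\sum_{z\text{ good}}c_z\chi_z$ be non-zero. The supports are disjoint, so (10) and (9) give

$$
\langle u',Qu'\rangle\ge\frac{q^2}{2L}\sum_zc_z^2\gtrsim q^2L^{-1/\gamma}\|u'\|^2\gtrsim c_0^{-1/\gamma}(q\zeta)^2\|u'\|^2\gtrsim c_0^{-1/\gamma}\|u'\|^2.
$$

For $c_0$ small enough, the left side exceeds $\lambda\|u'\|^2$. By the min–max principle, $Q$ has at least $L/2$ eigenvalues larger than $\lambda$. Hence $\operatorname{rank}A^\star\ge L/2$, and $L\sim c_0r_n$. ∎
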